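# Tight Generalization Rates for Warm-Start and Cold-Start Hyperparameter Tuning under Random Inner Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel hyperparameter tuning in which every inner run starts from a fresh Gaussian perturbation. The validation loss is bounded, Lipschitz, smooth and depends only on the model. The inner problem is smooth and strongly convex, with a Hessian that is Lipschitz in Frobenius norm. The noise level and the inner solver are fixed. Consider $m$ validation samples and $T$ full-batch outer steps of size $\eta$, with $C\log(mT)/T\le\eta\le T^{-1/2}$. For iterative differentiation (ITD), the worst-case expected generalization gap is $\Theta(\min\{1,\sqrt{\eta T/m}\})$ with cold-start and $\Theta(\min\{1,\eta T/\sqrt m\})$ with warm-start. For implicit differentiation (AID) with an exact linear solve, on problems of polynomial size with constant inner Hessian, the two rates change places, up to one logarithm. Worst-case uniform stability is of constant order in all four cases, so it detects neither separation.

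| | ITD on $\mathcal P$ | Exact AID on $\mathcal H$ |
|---|---|---|
| Warm-start | $\Theta(\min\{1,\eta T/\sqrt m\})$ | $\widetilde\Theta(\min\{1,\sqrt{\eta T/m}\})$ |
| Cold-start | $\Theta(\min\{1,\sqrt{\eta T/m}\})$ | $\Theta(\min\{1,\eta T/\sqrt m\})$ |

*Table 1. Worst-case full-batch gap for $C\log(mT)/T\le\eta\le T^{-1/2}$. The classes $\mathcal P$ (general), $\mathcal H$ (constant Hessian) and $\mathcal Q$ (quadratic) are defined in Section 3.*

| | $\mathcal H$ | $\mathcal Q$ |
|---|---|---|
| Stability, full-batch | $\Theta(1)$ | $\widetilde\Theta(\min\{1,\eta T^{3/2}/m\})$ |
| Gap, full-batch | $\widetilde\Theta(\Gamma(\nu))$ | $\widetilde\Theta(\min\{\Gamma(\nu),\eta T^{3/2}/m\})$ |
| Gap, stochastic | $\widetilde\Theta(\Gamma(\nu))$ | $\widetilde\Theta(\Gamma(\nu))$ |

*Table 2. Worst cases for every method when $\eta\le T^{-1/2}$ and $\min\{m,\eta T\}\ge C\log^3(mT)$. See Eq. (1) for $\Gamma$ and $\nu$. A tilde hides powers of $\log(mT)$.*

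## 1. Outline

- Section 2 explains the results and compares them with earlier work.
- Section 3 gives the assumptions and theorems.
- Section 4 contains the proofs.
  - Auxiliary lemmas are in 4.1.
  - The upper bounds are in 4.2 and 4.3.
  - The lower bounds are in 4.4 and 4.5.
- Section 5 discusses the restrictions and the cases left open.

## 2. Main Results

Our starting point is a manuscript that we call *the source* (Anonymous; see also Zhou et al., 2026). It proves stability bounds that are exponential in $T$, with a larger base for warm-start. From these upper bounds it infers that cold-start generalizes better, for both ITD and AID. Its Corollary 4.3 treats random initialization as a further cost: the bound gains an exponential term that does not decay with $m$.

Tables 1 and 2 show how far that corollary can be improved for Gaussian initialization. The exponential disappears for both strategies, and a real difference between them remains. At $\eta=T^{-1/2}$, warm-start ITD can reach a constant gap in order $m$ steps, while cold-start ITD needs order $m^2$ steps.

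The deciding factor is whether the estimated Jacobian equals the model's actual response to the hyperparameter. A cold-started model responds through $K$ inner steps. A warm-started model eventually responds through infinitely many. When the estimate uses the same depth, the outer loop approximately descends a bounded function and travels a distance of about $\sqrt{\eta T}$ at most. Otherwise it can travel a distance of order $\eta T$ without lowering the loss. This is why exact AID reverses the ranking.

Stability on validation data is due to Bao et al. (2021). Zhang et al. (2024) and Chen et al. (2024) give upper bounds without inner reinitialization. The closest lower bounds are those of Wang et al. (2024), which concern the stability constant rather than the gap. Vicol et al. (2022) observe that warm-start leaks outer information in overparameterized problems. Ji et al. (2022) show that ITD with few inner steps has a non-vanishing optimization error. Perturbing a warm start was proposed by Ash & Adams (2020), and for tuning by Zhou et al. (2026). We know of no earlier matching bounds on the gap that separate the two strategies.

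## 3. Theoretical Results

The training set is fixed and absorbed into the inner objective $g(x,y)$, where $y\in\mathbb R^d$. The validation set is $S=(z_1,\dots,z_m)\sim\mathcal D^m$. Let $\Phi(x,y)$ be the result of $K$ gradient steps of size $\alpha_y$ on $g(x,\cdot)$, started at $y$.

**Algorithm 1** (bilevel optimization with random initialization). Set $\hat y_{-1}=y_0$. For $t=0,\dots,T-1$:

1. Draw an independent $\xi_t\sim N(0,I_d)$. Set $y_t^0=y_0+\sigma\xi_t$ (cold-start) or $y_t^0=\hat y_{t-1}+\sigma\xi_t$ (warm-start).
2. Set $\hat y_t=\Phi(x_t,y_t^0)$.
3. For ITD, set $A_t=\partial_x\Phi(x_t,y^0_t)$. For AID, set $A_t=-\alpha_y\sum_{0\le i<D}(I-\alpha_y\nabla^2_{yy}g)^i\nabla^2_{yx}g$, evaluated at $(x_t,\hat y_t)$.
4. Set $x_{t+1}=x_t-\eta A_t^\top\nabla f_t(\hat y_t)$.

The output is $\hat y_{T-1}$. In the *full-batch* setting, $f_t=\frac1m\sum_i\ell(\cdot;z_i)$. In the *stochastic* setting, $f_t=\ell(\cdot;z_{i_t})$ with independent uniform indices $i_t$. *Exact AID* means $D=\infty$.

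**Assumption 3.1.** The loss $\ell(y;z)\in[0,s_\ell]$ does not depend on $x$. It is $M$-Lipschitz in $y$ and has an $L$-Lipschitz gradient.

**Assumption 3.2.** The map $\nabla_yg$ is $C^1$ and $L$-Lipschitz in $(x,y)$, and $\nabla_{yy}^2g\succeq\mu I$. Moreover, $\nabla^2_{yx}g$ is $\tau$-Lipschitz in operator norm and $\nabla^2_{yy}g$ is $\rho$-Lipschitz in Frobenius norm.

We fix $s_\ell,M,\sigma,\tau>0$, $\rho\ge0$, $0<\mu<L$, $0<\alpha_y<1/L$, $K\ge1$ and $1\le D\le\infty$. Constants $c,C>0$ depend only on these parameters and may change between occurrences. Throughout, $m,T\ge2$, $1/T\le\eta\le1$ and $\Lambda=\log(mT)$. We use three classes of problems.

- $\mathcal P$ contains all problems satisfying Assumptions 3.1–3.2, in any dimension.
- $\mathcal H\subset\mathcal P$ contains those with $g(x,y)=\frac12y^\top Hy-y^\top\phi(x)$ for which $d$ and $\|y_0-H^{-1}\phi(x_0)\|$ are at most $(mT)^2$.
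- $\mathcal Q\subset\mathcal H$ contains those with affine $\phi$.

On $\mathcal H$, ITD coincides with AID for $D=K$, so we set $D=K$ for ITD. Put $K^\star=K$ for cold-start and $K^\star=\infty$ for warm-start. A method is *matched* if $D=K^\star$ and *mismatched* otherwise. Let $n=m$ in the full-batch setting and $n=\min\{m,T\}$ in the stochastic setting. Define

$$
\Gamma(r)=\frac{\sqrt{n\min\{n,r\}}}{m},\qquad 
\nu=\begin{cases}\eta T&\text{if matched},\\ \eta^2T^2&\text{if mismatched}.\end{cases}\tag{1}
$$

In the full-batch setting, $\Gamma(r)=\min\{1,\sqrt{r/m}\}$.

**Definition 3.3.** The generalization gap is
$$\mathrm{gap}=\mathbb E\Big[\mathbb E_{z\sim\mathcal D}\,\ell(\hat y_{T-1};z)-\frac1m\sum_i\ell(\hat y_{T-1};z_i)\Big].$$
The stability constant $\beta$ is the supremum of $|\mathbb E\ell(\hat y_{T-1};z)-\mathbb E\ell(\hat y'_{T-1};z)|$ over test points $z$ and pairs of validation sets differing in one sample. The expectations in $\beta$ are over the algorithm.

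We have $|\mathrm{gap}|\le\beta$ by Theorem 1 of Bao et al. (2021). Our first result controls the gap by the distance travelled instead.

**Lemma 3.4.** On $\mathcal P$, every method satisfies $|\mathrm{gap}|\le C\,\Gamma\big(\max_{t\le T}\mathbb E\|x_t-x_0\|^2\big)$.

**Theorem 3.5 (upper bounds).** The following hold with $C$ independent of $D$.

a) On $\mathcal P$, every method has $|\mathrm{gap}|\le C\,\Gamma(\eta^2T^2)$.

b) On $\mathcal P$, cold-start ITD has $|\mathrm{gap}|\le C\,\Gamma(\eta T+\eta^3T^2)$.

c) On $\mathcal H$, warm-start AID with $(1-\alpha_y\mu)^D\le T^{-1/2}$ has $|\mathrm{gap}|\le C\Lambda\,\Gamma(\eta T+\eta^3T^2)$.

d) On $\mathcal Q$, every full-batch method has
$$\beta\le\frac{s_\ell M(L/\mu)^2}{\sqrt3\,\sigma(1-\alpha_yL)^K}\cdot\frac{\eta T^{3/2}}m .$$

When $\eta\le T^{-1/2}$, we have $\eta^3T^2\le\eta T$. The next two theorems then complete both tables.

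**Theorem 3.6 (lower bounds on $\mathcal H$).** Suppose $\eta T\ge C\Lambda$. For every full-batch method, some problem in $\mathcal H$ has $\mathrm{gap}\ge c\,\Gamma(\nu)$, and some problem in $\mathcal H$ has $\beta\ge c$.

**Theorem 3.7 (lower bounds on $\mathcal Q$).** Suppose $\min\{m,\eta T\}\ge C\Lambda^3$. For every method, some problem in $\mathcal Q$ has
$$\mathrm{gap}\ge c\Lambda^{-7}\min\{\Gamma(\nu),\ \eta T^{3/2}/m\}.$$
In the stochastic setting this minimum equals $\Gamma(\nu)$. In the full-batch setting, some problem in $\mathcal Q$ also has $\beta\ge c\Lambda^{-7}\min\{1,\eta T^{3/2}/m\}$.

The upper bounds hold in particular on the hard instances. Theorems 3.5 and 3.6 therefore give separations on a single problem.

**Corollary 3.8.** Take full-batch steps, $T=m$ large and $\eta=T^{-1/2}$. On some problem in $\mathcal H$, ITD has gap at least $c$ with warm-start and at most $Cm^{-1/4}$ with cold-start. On another, exact AID has gap at least $c$ with cold-start and at most $Cm^{-1/4}\log m$ with warm-start.

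## 4. Proofs of the Theoretical Results

### 4.1. Useful Lemmas

Put $q=(1-\alpha_y\mu)^K<1$. Summing geometric series shows that $\Phi$ is $L/\mu$-Lipschitz in $x$ and $q$-Lipschitz in $y$, and that $\|A_t\|\le L/\mu$. Hence
$$\|x_{t+1}-x_t\|\le C\eta.\tag2$$

Let $v_t$ be the *reference run*, which uses the same start rule and noise as $\hat y_t$ but keeps $x$ frozen at $x_0$. It is independent of $S$.

The first lemma uses the change of variables familiar from Talagrand (1996).

**Lemma 4.1.** For $\xi\sim N(0,I_d)$,
$$\mathrm{KL}\big(\Phi(x,y+\sigma\xi)\,\|\,\Phi(\bar x,\bar y+\sigma\xi)\big)\le C(\|x-\bar x\|^2+\|y-\bar y\|^2).$$

*Proof.* An inner step is the gradient of the strongly convex function $\frac12\|y\|^2-\alpha_yg(x,y)$. It is therefore a $C^1$ diffeomorphism with $(1-\alpha_yL)^{-1}$-Lipschitz inverse. Define the diffeomorphism $\Psi=\mathrm{id}+U$ by
$$\Phi(\bar x,\bar y+\sigma\Psi(\xi))=\Phi(x,y+\sigma\xi).$$
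These two inner runs end at the same point. By backward induction, they are within $C\|x-\bar x\|$ of each other at every inner step. Thus $\|U\|\le C(\|x-\bar x\|+\|y-\bar y\|)$.

The Jacobian is $\Psi'=\bar\Pi^{-1}\Pi$, where $\Pi$ and $\bar\Pi$ are the products of the matrices $I-\alpha_y\nabla_{yy}^2g$ along the two runs. Telescoping $\Pi-\bar\Pi$ gives $\|U'\|_F\le C\|x-\bar x\|$. Also $\|(\Psi')^{-1}\|\le C$.

The divergence equals $\mathrm{KL}(\Psi(\xi)\|\xi)$. By a change of variables and Gaussian integration by parts, this is
$$\mathbb E\Big[\tfrac12\|\Psi\|^2-\tfrac12\|\xi\|^2-\log|\det\Psi'|\Big]
=\mathbb E\Big[\tfrac12\|U\|^2+\operatorname{tr}U'-\log|\det(I+U')|\Big].$$
The complex eigenvalues $\lambda_i$ of $U'$ satisfy $|1+\lambda_i|\ge c$. Hence $\operatorname{Re}\lambda_i-\log|1+\lambda_i|\le C|\lambda_i|^2$. Schur's inequality $\sum_i|\lambda_i|^2\le\|U'\|_F^2$ finishes the proof. □

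**Lemma 4.2.** Let $x_{t+1}=x_t-\eta d_t$ be adapted to a filtration $(\mathcal F_t)$, with $\|d_t\|\le C$, and let $B\ge1$ be an integer. For $t\ge B$, let $\psi_t$ be an $\mathcal F_t$-measurable random function with values in $[0,s_\ell]$ that is $C$-Lipschitz and has a $C$-Lipschitz gradient. Suppose that, for one $\mathcal F_0$-measurable function $F$,
$$\mathbb E[\psi_t(\cdot)\mid\mathcal F_{t-B}]=F(\cdot),\qquad\mathbb E\|d_t-\nabla\psi_t(x_t)\|^2\le\epsilon^2.$$
Then
$$\max_{t\le T}\mathbb E\|x_t-x_0\|^2\le CB^2(\eta T+\eta^3T^2)+C\epsilon^2\eta^2T^2.$$

*Proof.* For $t\ge B$, write $d_t=\nabla F(x_t)+\zeta_t+r_t$, where $\zeta_t=\nabla\psi_t(x_{t-B})-\nabla F(x_{t-B})$. Then $\mathbb E[\zeta_t\mid\mathcal F_{t-B}]=0$. Since $\|x_t-x_{t-B}\|\le C\eta B$,
$$\mathbb E\|r_t\|^2\le C(\epsilon^2+\eta^2B^2),\qquad|\mathbb E\langle\nabla F(x_t),\zeta_t\rangle|\le C\eta B.$$
Smoothness and Young's inequality give
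$$\mathbb EF(x_{t+1})\le\mathbb EF(x_t)-\tfrac\eta2\mathbb E\|\nabla F(x_t)\|^2+C\eta(\epsilon^2+\eta B^2).$$
Sum over $t$, use $0\le F\le s_\ell$, and apply Cauchy–Schwarz. Every partial sum then satisfies
$$\mathbb E\Big\|\eta\sum_t\nabla F(x_t)\Big\|^2\le C\eta T\big(1+\eta T(\epsilon^2+\eta B^2)\big).$$

The variables $\zeta_s,\zeta_t$ are orthogonal when $|s-t|\ge B$, so $\mathbb E\|\eta\sum\zeta_t\|^2\le C\eta^2TB$. Also $\mathbb E\|\eta\sum r_t\|^2\le C\eta^2T^2(\epsilon^2+\eta^2B^2)$. The first $B$ steps move $x$ by at most $C\eta B$. Adding these contributions proves the claim. □

On $\mathcal H$, write $Q=(I-\alpha_yH)^K$, $P_j=H^{-1}(I-(I-\alpha_yH)^j)$ and $P_\infty=H^{-1}$. Let $\iota=1$ for warm-start and $\iota=0$ for cold-start, with $(\iota Q)^0=I$.

**Lemma 4.3.** On $\mathcal H$, we have $A_t=P_D\phi'(x_t)$ and
$$\hat y_t-v_t=\sum_{s\le t}(\iota Q)^{t-s}P_K\big(\phi(x_s)-\phi(x_0)\big)=P_{K^\star}\big(\phi(x_t)-\phi(x_0)\big)+e_t,\tag3$$
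where
$$e_t=-\iota\sum_{s=1}^tQ^{t-s+1}P_\infty\big(\phi(x_s)-\phi(x_{s-1})\big).\tag4$$
In particular, Eq. (2) implies $\|e_t\|\le C\eta$.

*Proof.* We have $\Phi(x,y)=Qy+P_K\phi(x)$ and $P_j=\alpha_y\sum_{i<j}(I-\alpha_yH)^i$. This gives $A_t$ and the first equality in Eq. (3). The second follows by summation by parts, using $P_K=(I-Q)P_\infty$. □

Both lower bounds use $h_1=\mu$, $h_2=(\mu+L)/2$ and $b=(L-\mu)/4$, so that $h_2+\sqrt3\,b\le L$. Define $J,N\in\mathbb R^2$ by
$$J_i=b\,\frac{1-(1-\alpha_yh_i)^D}{h_i},\qquad N_i=b\,\frac{1-(1-\alpha_yh_i)^{K^\star}}{h_i}.$$
These are the estimated and the actual response at the two curvatures.

**Lemma 4.4.** There is a unit vector $\omega\in\mathbb R^2$ with $\langle\omega,J\rangle>0$ such that $\langle\omega,N\rangle>0$ in the matched case and $\langle\omega,N\rangle=0$ in the mismatched case.

*Proof.* In the matched case take $\omega=(1,0)$. For $1\le j<j'\le\infty$, the ratio
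$$\frac{1-r^{j'}}{1-r^j}=1+\frac{\sum_{j\le i<j'}r^{i-j}}{\sum_{0\le i<j}r^{i-j}}$$
is strictly increasing on $(0,1)$. So $J$ and $N$ are not parallel when $D\ne K^\star$. Take $\omega\perp N$ with the appropriate sign. □

### 4.2. Proof of Lemma 3.4

*Proof.* We use the information-theoretic argument of Xu & Raginsky (2017), with the reference run as prior. Centering a prior at the initialization goes back at least to Dziugaite & Roy (2017).

Condition on $\xi_0,\dots,\xi_{T-2}$ and on all sampled indices. Let $\mathcal I$ be the set of validation indices used, so $|\mathcal I|\le n$. Samples outside $\mathcal I$ are independent of the output and contribute zero to the gap. In particular, $|\mathrm{gap}|\le s_\ell n/m$.

Let $\mathbb P_S$ be the conditional law of $\hat y_{T-1}$ given $S$, and let $\mathbb P_0$ be the conditional law of $v_{T-1}$. For fixed $y$, the sum $\sum_{i\in\mathcal I}(\mathbb E_z\ell(y;z)-\ell(y;z_i))$ is sub-Gaussian with variance proxy $ns_\ell^2/4$. The Donsker–Varadhan inequality, followed by Jensen's inequality to remove the conditioning, gives
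$$|\mathrm{gap}|\le\frac{s_\ell}m\sqrt{\frac n2\,\mathbb E\,\mathrm{KL}(\mathbb P_S\|\mathbb P_0)}.$$

By Lemma 4.1, the divergence is at most $C(\|x_{T-1}-x_0\|^2+\|\hat y_{T-2}-v_{T-2}\|^2)$. Moreover,
$$\|\hat y_t-v_t\|\le q\|\hat y_{t-1}-v_{t-1}\|+(L/\mu)\|x_t-x_0\|.$$
Minkowski's inequality now gives $\mathbb E\,\mathrm{KL}\le C\max_t\mathbb E\|x_t-x_0\|^2$. □

### 4.3. Proof of Theorem 3.5

*Proof.* Let $\mathcal F_t$ be generated by $S$ and the randomness of steps $0,\dots,t$.

a) Combine Eq. (2) with Lemma 3.4.

b) The map $(x,y)\mapsto(x,y-\alpha_y\nabla_yg)$ has a bounded Lipschitz Jacobian, and so does its $K$-th iterate. Lemma 4.2 therefore applies to $\psi_t(x)=f_t(\Phi(x,y_0+\sigma\xi_t))$ with $B=1$ and $\epsilon=0$. Apply Lemma 3.4.

c) With $y^*=H^{-1}\phi(x_0)$,
$$v_t=y^*+Q^{t+1}(y_0-y^*)+\sigma\sum_{j=0}^tQ^{j+1}\xi_{t-j}.$$
For $t\ge B$, put $\tilde v_t=y^*+\sigma\sum_{j<B}Q^{j+1}\xi_{t-j}$. These vectors have a common law, and $\tilde v_t$ is independent of $\mathcal F_{t-B}$. The size condition in the definition of $\mathcal H$ gives $\mathbb E\|v_t-\tilde v_t\|^2\le1/T$ for $B=\lceil C\Lambda\rceil$.

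Take $\psi_t(x)=f_t\big(\tilde v_t+P_\infty(\phi(x)-\phi(x_0))\big)$. By Lemma 4.3, the update direction differs from $\nabla\psi_t(x_t)$ by at most
$$C\big(\|P_D-P_\infty\|+\|e_t\|+\|v_t-\tilde v_t\|\big).$$
So Lemma 4.2 applies with $\epsilon^2\le C(1/T+\eta^2)$. It gives $\mathbb E\|x_t-x_0\|^2\le C\Lambda^2(\eta T+\eta^3T^2)$. Apply Lemma 3.4.

d) We use the chain rule for relative entropy, as is done for noisy gradient methods (Pensia et al., 2018; Li et al., 2020). On $\mathcal Q$ the matrix $A_t=A$ is constant, so
$$x_t=x_0-\eta A^\top\sum_{s<t}\nabla f_s(\hat y_s).$$
Fix a history $\hat y_0,\dots,\hat y_{t-1}$. Changing one sample changes $x_t$ by at most $2\eta tML/(\mu m)$. Given the history, $\hat y_t$ is Gaussian with covariance $\sigma^2Q^2$, and its mean depends on $S$ only through $P_K\phi(x_t)$. The divergence between the laws of the two trajectories is therefore at most
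$$\frac1{2\sigma^2}\sum_{t<T}\left(\frac{2\eta tM(L/\mu)^2}{m(1-\alpha_yL)^K}\right)^2.$$
Use $\sum_{t<T}t^2\le T^3/3$ and Pinsker's inequality. □

### 4.4. Proof of Theorem 3.6

Here and in Section 4.5, a sample is $z=(j,\varepsilon)\in[k]\times\{-1,0,1\}$, and $\mathcal D$ is uniform on $[k]\times\{\pm1\}$. The value $\varepsilon=0$ is used only for stability. Put
$$\theta=\frac1m\sum_i\varepsilon_i\mathbf e_{j_i}\in\mathbb R^k,\qquad\text{so that}\quad\|\theta\|_1\le1,\quad\mathbb E\|\theta\|^2=1/m.$$
We take $x_0=0$, $y_0=0$, $\phi(0)=0$ and $H$ diagonal. The coordinates of $v_t$ are then independent centered Gaussian processes. Their covariances between times $s$ and $t$ are at most $Cq^{|t-s|}$.

*Proof.* **Step 1: the problem.** Let $k=\lfloor\min\{m,\nu\}\rfloor$ and $\lambda=1/(\eta T)$, so that $k\lambda^2\le1$. Let $\operatorname{clip}$ denote projection onto $[-\lambda,\lambda]$. For $x\in\mathbb R^k$, set
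$$V(x)=\tau_0\sum_j\int_0^{x_j}\operatorname{clip}(r)\,dr,\qquad\tau_0=\min\{1,\tau/(2b)\}.$$
Then $\|\nabla V\|\le1$ and $\nabla V$ is $\tau_0$-Lipschitz. For $y=(u,w)\in\mathbb R^k\times\mathbb R^2$, define
$$H=\operatorname{diag}(h_1I_k,h_1,h_2),\qquad\phi(x)=b\,(x,V(x),V(x)),$$
$$\ell(y;(j,\varepsilon))=s_\ell/2-a\varepsilon\tanh u_j-a\tanh\langle\omega,w\rangle,$$
where $a=\min\{s_\ell/4,M/2,L/2\}$. Since $\|\phi'\|\le\sqrt3\,b$ and $\phi'$ is $\tau$-Lipschitz, this problem lies in $\mathcal H$.

Write $\hat y_t=(u_t,w_t)$ and $v_t=(v_t^u,v_t^w)$. The outer update is
$$x_{t+1,j}=x_{t,j}+\eta aJ_1\tanh'(u_{t,j})\,\theta_j+\eta a\tau_0\langle\omega,J\rangle\tanh'(\langle\omega,w_t\rangle)\operatorname{clip}(x_{t,j}).\tag5$$
By induction, $x_{t,j}$ has the sign of $\theta_j$ for $t\ge1$, and $|x_{t,j}|$ is nondecreasing in $t$.

**Step 2: the last term of Eq. (5) does not saturate.** By Lemma 4.3,
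$$\langle\omega,w_t\rangle=\langle\omega,v_t^w\rangle+\langle\omega,N\rangle V(x_t)+O(\eta).$$
In the mismatched case the middle term vanishes. In the matched case $k\lambda\le1$, and Eq. (5) gives $|x_{t,j}|\le C\eta T(|\theta_j|+\lambda)$. Hence
$$V(x_t)\le\lambda\|x_t\|_1\le C(1+k\lambda)\le C.$$
In both cases $|\langle\omega,w_t-v_t^w\rangle|\le C$ always holds.

**Step 3: amplification.** Choose $C_1$ so that each of the variables $\langle\omega,v_t^w\rangle$ and $v^u_{t,j}$ exceeds $C_1$ in absolute value with probability at most $1/100$. Call a time $t$ *good* if $|\langle\omega,v^w_t\rangle|\le C_1$. By Step 2, $\tanh'(\langle\omega,w_t\rangle)\ge c$ at good times.

Let $E_j$ be the event that at least $0.9T$ times are good and that $|v_{0,j}^u|,|v_{T-1,j}^u|\le C_1$. It is independent of $S$, and Markov's inequality gives $\mathbb P(E_j)\ge0.88$.

Suppose $E_j$ holds and $\theta_j\ne0$. Then $|x_{1,j}|\ge c\eta/m\ge c/(mT)$. While $|x_{t,j}|\le\lambda$, each good step multiplies it by at least $1+c\eta$. It therefore reaches $\lambda$ within $C\Lambda/\eta$ good steps, which is at most $T/2$ by hypothesis. Each later good step adds at least $c\eta\lambda=c/T$. Thus $|x_{T-1,j}|\ge c$.

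**Step 4: the gap.** By Eq. (3), $u_{T-1,j}-v^u_{T-1,j}$ is a nonnegative combination of the $x_{s,j}$, with weight at least $c$ on $x_{T-1,j}$. Hence
$$\theta_j(\tanh u_{T-1,j}-\tanh v^u_{T-1,j})\ge c|\theta_j|\,\mathbf 1_{E_j}.\tag6$$
Since $v$ is independent of $\theta$ and $\mathbb E\theta=0$,
$$\mathrm{gap}=a\sum_j\mathbb E[\theta_j\tanh u_{T-1,j}]\ge c\sum_j\mathbb E|\theta_j|.$$
The variable $m\theta_j$ has second moment $m/k\ge1$ and fourth moment at most $4(m/k)^2$. Hölder's inequality gives $\mathbb E|m\theta_j|\ge\frac12\sqrt{m/k}$. Therefore $\mathrm{gap}\ge c\sqrt{k/m}\ge c\,\Gamma(\nu)$.

**Step 5: stability.** Use the same construction with $k=1$. Let $S$ have all labels $\varepsilon_i=0$, and let $S'$ change one label to $1$. Under $S$ we have $u_t=v_t^u$. Under $S'$, Eq. (6) holds with $\theta=1/m$. Since
$$\ell(y;(1,-1))-\ell(y;(1,1))=2a\tanh u,$$
the expected loss at one of these two test points changes by at least $c$. □

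### 4.5. Proof of Theorem 3.7

With $\phi$ affine, amplification must pass through the noisy model. We amplify slowly, so that the noise averages out.

*Proof.* We may assume $\eta T\le m$. Otherwise, build the example for the step size $\eta'=m/T$ and replace $\phi(x)$ by $\phi(\sqrt{\eta'/\eta}\,x)$. This produces the same models $\hat y_t$, and the minima in the theorem equal $1$ for both step sizes. Thus $\eta T\le n$.

In the stochastic setting $n\le T$ and $\nu\le\eta^2T^2$, which gives the assertion $\Gamma(\nu)\le\eta T^{3/2}/m$.

**Step 1: the problem.** There are $k$ blocks. Block $j$ has a hyperparameter $x_j\in\mathbb R$ and a model $(u_j,w_j)\in\mathbb R\times\mathbb R^2$. On it, $H=\operatorname{diag}(h_1,h_1,h_2)$ and $\phi=b(x_j,x_j,x_j)$. Define
$$p(u,w)=J_1\langle\omega,w\rangle+\langle\omega,J\rangle u,\qquad\kappa=p(N_1,N)>0,$$
and set
$$a=c_0\Lambda^{-3},\qquad R=C_1\Lambda,\qquad k_0=\min\{n,\nu\},\qquad k=\lceil a^2k_0\rceil,$$
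$$G=2\min\Big\{\sqrt T,\frac{\sqrt{nk_0}}{\eta T}\Big\},\qquad\gamma=G^{1/T},\qquad\delta=\frac{\gamma-1}\kappa,\qquad\lambda=\frac\delta\eta.$$

We first choose $C_1$ large, then $c_0\le1$ small, and finally the constant in the hypothesis large. In particular $a\eta T\ge1$. No constant $C$ in Steps 1–4 depends on $c_0$. We have $2\le G\le2\sqrt T$, $k\le n$, and
$$\delta\le C\Lambda/T,\qquad\lambda\sqrt k\le C\Lambda a,\qquad\text{and, if matched,}\quad\lambda k\le C\Lambda a.\tag7$$

Fix an odd $C^2$ function $\chi$ with $\chi(r)=r$ on $[-1,1]$, $|\chi|\le2$ and $|\chi'|,|\chi''|\le1$. Write $\chi_R(r)=R\chi(r/R)$. The loss is
$$\ell(y;(j,\varepsilon))=\frac{s_\ell}2-a\varepsilon\chi_R(u_j)-\chi_{s_\ell/8}(W(y)),\qquad W(y)=\lambda\sum_i\chi_R(u_i)\chi_R(\langle\omega,w_i\rangle).$$
Here $\|\nabla W\|\le C\lambda R\sqrt k$ and $\|\nabla^2W\|\le C\lambda$. By Eq. (7), these quantities and $aR$ are $O(c_0)$. The problem therefore lies in $\mathcal Q$ for small $c_0$.

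**Step 2: the linear run.** Replace every truncation by the identity. In each block the update becomes
$$x_{t+1,j}=x_{t,j}+\eta aJ_1\theta_j^t+\delta\,p(\hat y_{t,j}).\tag8$$
Here $\theta^t=\theta$ in the full-batch setting and $\theta^t=\varepsilon_{i_t}\mathbf e_{j_{i_t}}$ in the stochastic setting. We analyze this run and show that, with high probability, it never activates a truncation.

By Eqs. (3) and (8), the system is linear and time-invariant. Hence
$$x_{t,j}=\sum_{s<t}\pi_{t-s}\big(\eta aJ_1\theta^s_j+\delta\,p(v_{s,j})\big).\tag9$$
The impulse response satisfies $\pi_0=0$, $\pi_1=1$ and $\pi_{t+1}=\gamma\pi_t+\delta p(e^\pi_t)$ for $t\ge1$, where $e^\pi_t$ is Eq. (4) for one block with $x=\pi$. We claim that
$$\tfrac12\gamma^{t-1}\le\pi_t\le2\gamma^{t-1}\qquad(1\le t\le T).\tag{10}$$

Suppose this holds up to time $t$. For $1\le s\le t$, Eq. (4) gives $\|e_s^\pi\|\le C\gamma^s$, so $|\pi_{s+1}-\pi_s|\le C\delta\gamma^s$. Using Eq. (4) again gives $\|e_s^\pi\|\le C(q^s+\delta\gamma^s)$. Therefore
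$$|\gamma^{-t}\pi_{t+1}-1|\le\delta\sum_{s=1}^t\gamma^{-s}|p(e^\pi_s)|\le C\delta(1+\delta T)\le C\Lambda^2/T\le\tfrac12.$$
This proves Eq. (10). Since $T/\Lambda$ is large, we also have $\gamma\le4/3$ and $\gamma q\le(1+q)/2$.

**Step 3: all coordinates stay small.** Below, "with high probability" means outside an event of probability $O((mT)^{-20})$, after a union bound over $t$ and $j$.

By Bernstein's inequality, with high probability $|\theta_j|\le C\Lambda/\sqrt{mk}$ and each block contains at most $C\Lambda m/k$ samples. In the stochastic setting, condition on such an $S$. The sum $\sum_{s<t}\pi_{t-s}(\theta^s_j-\theta_j)$ has independent centered terms bounded by $4G$, with total variance at most $CG^2T\Lambda/k$. Since $k\le T$, its absolute value is at most $CG\Lambda\sqrt{T/k}$ with high probability.

In both settings, the contribution of the $\theta^s$ to Eq. (9) is thus bounded by
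$$C\eta aG\Lambda T/\sqrt{nk}\le C\Lambda.$$

Condition on samples and indices for which this bound holds. The blocks are now independent Gaussian processes. Their variances do not depend on the conditioning. The covariances of $v$ are summable, so
$$\operatorname{Var}x_{t,j}\le C\delta^2\sum_{s\le T}\pi_s^2\le C\delta G^2\le C\Lambda.$$
By Eq. (3), every coordinate of $\hat y_t$ has mean $O(\Lambda)$ and variance $O(\Lambda)$. For large $C_1$, it follows that $|u_{t,j}|\le R$ and $|\langle\omega,w_{t,j}\rangle|\le R$ with high probability.

**Step 4: the quadratic term stays small.** Let $W_t=\lambda\sum_ju_{t,j}\langle\omega,w_{t,j}\rangle$. In the matched case, Step 3 and Eq. (7) give $|W_t|\le\lambda kR^2\le Cc_0$ with high probability.

In the mismatched case, keep the conditioning of Step 3. Since $\omega\perp N$,
$$\langle\omega,w_{t,j}\rangle=\langle\omega,v_{t,j}^w\rangle+\langle\omega,e^w_{t,j}\rangle.$$
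Eq. (8) gives $\|x_{s+1,j}-x_{s,j}\|_{L^2}\le C(|\theta_j^s|+\delta\Lambda)$. By Eq. (4) and $\|\theta^s\|_1\le1$,
$$\|e_{t,j}\|_{L^2}\le C,\qquad\sum_j\|e_{t,j}\|_{L^2}\le C(1+k\delta\Lambda).$$
For $s\le t$, Eqs. (9) and (10) give
$$|\operatorname{Cov}(x_{s,j},\langle\omega,v^w_{t,j}\rangle)|\le C\delta\sum_{i\ge1}(\gamma q)^i\le C\delta.$$
As $v^u$ and $v^w$ are independent, Eq. (3) yields $|\mathbb E[u_{t,j}\langle\omega,v^w_{t,j}\rangle]|\le C\delta$. Using $\|u_{t,j}\|_{L^2}\le C\Lambda$ and $\lambda k\delta\le\lambda^2k$, we obtain
$$|\mathbb EW_t|\le C\lambda\big(k\delta+\Lambda(1+k\delta\Lambda)\big)\le C(\Lambda^2a+\Lambda^4a^2)\le Cc_0.$$

The $k$ products in $W_t$ are independent. Each is a product of two Gaussians with $L^2$ norms $O(\Lambda)$ and $O(1)$, so it has sub-exponential norm $O(\Lambda)$. Bernstein's inequality gives, with high probability,
$$|W_t-\mathbb EW_t|\le C\lambda\Lambda^2\sqrt k\le Cc_0.$$

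For small $c_0$, we conclude in both cases that $|W_t|\le s_\ell/8$ for all $t<T$ with high probability. By induction on $t$, Algorithm 1 then coincides with the linear run.

**Step 5: the gap.** In the linear run, Eqs. (3), (9) and (10) give $\mathbb E[u_{T-1,j}\mid S]=\Xi\,\theta_j$, where $\Xi$ is deterministic and
$$\Xi\ge c\eta a\sum_{s=1}^{T-1}\pi_s\ge c\eta a\,\frac{\gamma^{T-1}-1}{\gamma-1}\ge\frac{c\,a\eta TG}\Lambda.$$
The last inequality uses $\gamma^{T-1}-1\ge G/4$.

The realized gap of the linear run is $X=a\sum_j\theta_ju_{T-1,j}$. Thus
$$\mathbb EX=\frac{a\Xi}m\ge c\Lambda^{-7}\,\frac{\min\{\eta T^{3/2},\sqrt{nk_0}\}}m,$$
and $\sqrt{nk_0}/m=\Gamma(\nu)$. Eq. (9) and $\|\theta\|_1\le1$ give $\|X\|_{L^2}\le CT^{3/2}$. By Cauchy–Schwarz and the boundedness of $\ell$, the event on which the two runs differ changes the expected gap by at most $CT^{3/2}(mT)^{-10}$. This is less than $\mathbb EX/2$.

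**Step 6: stability.** In the full-batch setting, take $k=1$ and $G=2\min\{\sqrt T,m/(\eta T)\}$. Use the two datasets from Step 5 of Section 4.4, so that $\theta\in\{0,1/m\}$. Eq. (7) still holds. The contribution of $\theta$ to Eq. (9) is at most $C\eta aTG/m\le C$, so Steps 2–4 apply to both datasets.

Comparing the test points $(1,\pm1)$ gives
$$\beta\ge a\Xi/m-CT^{3/2}(mT)^{-10}\ge c\Lambda^{-7}\min\{1,\eta T^{3/2}/m\}.\qquad\square$$

## 5. Discussion of the Assumptions

**The noise.** The results concern the gap of the perturbed model that Algorithm 1 returns. They do not bound its excess risk or describe the case $\sigma=0$. The dependence on $K$ and $\sigma$ is not claimed to be sharp.

Corollary 4.3 of the source assumes an initialization law of bounded diameter. Conditioning every $\xi_t$ on $\|\xi_t\|\le\sqrt d+10\sqrt\Lambda$ changes the law of the run by at most $T(mT)^{-50}$ in total variation. Our rates therefore also hold for such a law, with diameter of order $\sigma(\sqrt d+\sqrt\Lambda)$.

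**Regularity.** Unlike the source, we require that $\ell$ not depend directly on $x$, that $\alpha_yL<1$ strictly, and that the inner Hessian be Lipschitz in Frobenius norm. The last condition holds with a dimension-free constant for regularized logistic regression with bounded features and bounded Lipschitz sample weights. There, the varying part of the Hessian is an average of rank-one matrices.

The source also assumes that $\nabla_xg$ is Lipschitz, although the algorithms never evaluate it. The examples of Theorem 3.7 satisfy that condition, and those of Theorem 3.6 do not.

**Open cases.** For matched methods with $\eta>T^{-1/2}$, we have not shown that the term $\eta^3T^2$ is necessary. For matched AID on all of $\mathcal P$, we prove only the upper bound $C\,\Gamma(\eta^2T^2)$. The reversal of the ranking is thus established only for constant inner Hessians.

## References

Anonymous. Untitled supplementary manuscript on the uniform stability of warm-start and cold-start ITD and AID. It appears to accompany Zhou et al. (2026).

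Ash, J. T. and Adams, R. P. On warm-starting neural network training. *NeurIPS*, 2020.

Bao, F., Wu, G., Li, C., Zhu, J., and Zhang, B. Stability and generalization of bilevel programming in hyperparameter optimization. *NeurIPS*, 2021.

Chen, C., Shen, L., Xu, Z., Liu, W., Luo, Z.-Q., and Zhao, P. Exploring the generalization capabilities of AID-based bi-level optimization. arXiv:2411.16081, 2024.

Dziugaite, G. K. and Roy, D. M. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. *UAI*, 2017.

Ji, K., Liu, M., Liang, Y., and Ying, L. Will bilevel optimizers benefit from loops. *NeurIPS*, 2022.

Li, J., Luo, X., and Qiao, M. On generalization error bounds of noisy gradient methods for non-convex learning. *ICLR*, 2020.

Pensia, A., Jog, V., and Loh, P.-L. Generalization error bounds for noisy, iterative algorithms. *ISIT*, 2018.

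Talagrand, M. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6:587–600, 1996.

Vicol, P., Lorraine, J., Pedregosa, F., Duvenaud, D., and Grosse, R. On implicit bias in overparameterized bilevel optimization. *ICML*, 2022.

Wang, R., Zheng, C., Wu, G., Min, X., Zhang, X., Zhou, J., and Li, C. Lower bounds of uniform stability in gradient-based bilevel algorithms for hyperparameter optimization. *NeurIPS*, 2024.

Xu, A. and Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

Zhang, X., Chen, H., Gu, B., Gong, T., and Zheng, F. Fine-grained analysis of stability and generalization for stochastic bilevel optimization. *IJCAI*, 2024.

Zhou, Y., Shu, J., Tan, C., Ye, H., Wang, Q., Liu, J., Meng, D., Tsang, I., and Dai, G. Warm-start or cold-start? A comparison of generalizability in gradient-based hyperparameter tuning. 2026.
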